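\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
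\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[The possible limits of the signature kernel solver]{The possible limits of the signature kernel solver for path-dependent PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pannier and Salvi solve linear path-dependent PDEs by minimal norm collocation in a signature reproducing kernel Hilbert space. We ask which functions their scheme can converge to, and prove a dichotomy. If the equation has a solution in the Hilbert space, it is unique and the scheme converges to it along every dense sequence of collocation points. Otherwise, every continuous function with the right terminal values is a limit, and it can be reached from any dense sequence by moving the points by a vanishing amount. The second case holds for every non-zero payoff in the regularised fractional heat and rough Bergomi equations. The proof shows that a generic element of the space is then determined by the points where it satisfies the equation and the terminal condition.
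\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path-dependent PDEs}
Under rough volatility, an option price is a function of a curve. Suppose that the variance of the log-price $X$ is driven by $\widehat W_t=\int_0^tK(t-r)\D W_r$, where $K(r)$ is a positive multiple of $r^{H-1/2}$ and $H\in(0,\frac12)$. Then
\[
\bE[\phi(X_T)\,|\,\mathcal F_t]=u(t,X_t,\Theta^t),\qquad \Theta^t_s=\bE[\widehat W_s\,|\,\mathcal F_t],
\]
and under suitable conditions $u$ solves a linear path-dependent PDE (PPDE) $\cL u=0$ with terminal value $\phi$ \cite{VZ,BJP}.

\subsection{The signature kernel solver}
Pannier and Salvi \cite{PS} approximate $u$ in the reproducing kernel Hilbert space (RKHS) $\cH$ of a product of Gaussian kernels and a signature kernel \cite{KO,SCFLY}. Their scheme returns the smallest element of $\cH$ that obeys the equation at $m$ points and the terminal condition at $n$ points. They prove convergence, as the points become dense, under either of two hypotheses. One is that the PPDE has a unique solution in $\cH$. The other asks for compactness of the approximations and uniqueness of classical solutions. Neither is verified in their examples.

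Since $\cH$ is dense in the continuous functions, one may expect the condition $u\in\cH$ to be an artefact of the proof. This suggests a more basic question.
\begin{center}
\emph{Which functions can the solver converge to as the collocation points become dense?}
\end{center}

\subsection{Contributions}
Theorem~\ref{th:main} gives a complete answer for continuous data that depend on the path through finitely many dates. If there is no solution in $\cH$, take any dense sequence of collocation points and any continuous function $f$ with terminal value $\phi$. The points can be moved, by a distance that tends to zero, so that the output converges uniformly to $f$. This holds for the plain and the Gaussian-lifted signature kernel, with hard constraints or with a fixed ridge penalty. In particular, the optimal recovery scheme converges along every dense sequence \emph{if and only if} there is a solution in $\cH$ (Corollary~\ref{cor:generic}). For the two equations computed in \cite{PS}, there is such a solution only when the payoff is zero (Theorem~\ref{th:pricing}).

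We approximate $f$ by some $h\in\cH$ whose residual oscillates, and move each collocation point to a nearby zero of that residual. The difficulty is to show that the solver then finds $h$, although $h$ may have a very large norm. No other element of $\cH$ should satisfy the equation and the terminal condition wherever $h$ does. Two ideas give this. First, when a path switches rapidly between given paths, each signature level becomes a polynomial in the proportions of time spent on them. This reduces a question on zero sets in path space to one on irreducible plane curves. Second, a generic element of any Hilbert space of entire functions nearly maximises the mean of its log-modulus on arbitrarily large circles. It therefore cannot be multiplied by a non-constant entire function within the space.

\subsection{Related literature}
The convergence proof in \cite{PS} follows \cite{CHOS}. The error estimates of \cite{BCHOS} and the recent convergence theorem of \cite{BEH} also assume a solution in the RKHS. Without this assumption, consistency is known for suitably regularised estimators with independent samples, both for physics-informed kernel methods \cite{BMSR} and for signature kernel regression \cite{BK}. Interpolation with Sobolev kernels converges beyond the RKHS for quasi-uniform nodes \cite{NWW,EVH}.

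Gaussian interpolation on an interval has a Runge phenomenon \cite{PD}, yet it converges for all nodes when the target is analytic in a large enough domain \cite{Y}. Membership of the RKHS is thus not the dividing line there. Nodes on the zero set of an element of the RKHS are used in \cite{KS,KaO} to bound worst-case errors from below. Universal behaviour of interpolants is classical for fixed nodes and a generic target \cite{H}. Here the data are prescribed, and we know of no earlier converse to the consistency theorem for kernel collocation. Among our tools, formula \eqref{eq:DS} is an instance of the Doss--Sussmann transformation \cite{Do,Su}, and rapid switching comes from relaxed control \cite{Yo}.

\subsection{Outline}
Section~\ref{sec:PPDE} sets up the equations and the solver, and Section~\ref{sec:sig} states the properties of signatures that we use. The dichotomy is proved in Section~\ref{sec:main} and applied to option pricing in Section~\ref{sec:pricing}. Section~\ref{sec:outlook} lists open questions. The appendix contains the proofs of the auxiliary lemmas.

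\section{Path-dependent PDEs}\label{sec:PPDE}

\subsection{Path spaces}
Fix $T,R>0$, $\alpha\in(0,1)$, $d\ge0$ and a compact box $Q\subset\bR^d$ with non-empty interior. Let $\cC$ be the space of real continuous paths on $\bT=[0,T]$ with the supremum norm $\norm\cdot_0$, and $\cC_\bC$ its complexification. Set
\[
\norm\gamma=\abs{\gamma_0}+\abs\gamma_{1\text{-var}}+\abs\gamma_{\alpha\text{-H\"ol}},\qquad
B(R)=\{\gamma:\norm\gamma\le R\},\qquad Y_R=Q\times B(R),\qquad \cX=\bT\times Y_R .
\]
The set $\cX$ is convex, and compact for the distance $\bm d=\abs{t-t'}+\abs{x-x'}+\norm{\gamma-\gamma'}_0$. Using a $p$-variation norm with $p>1$ gives a uniformly equivalent distance on $\cX$. We write $\cX^\circ=\cX\cap\{t<T\}$ and $\partial\cX=\cX\cap\{t=T\}$, and $\norm\cdot_\infty$ for the supremum over $\cX$. A property is \emph{generic} if it holds outside a meagre set.

\subsection{The target PDEs}
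We consider
\begin{equation}\label{eq:PPDE}
\cL u=g\ \text{ on }\cX^\circ,\qquad u=\phi\ \text{ on }\partial\cX,
\end{equation}
where
\[
\cL=\partial_t+A_t,\qquad A_t=\sum_{i,j}c_{ij}(t,x,\gamma_t)\,\partial_x^i\,(\partial_\gamma^{\eta^t})^j .
\]
The sum is finite, $i$ is a multi-index, and $\partial_\gamma^\eta$ is the Gateaux derivative in the direction $\eta$. The \emph{residual} of $u$ is $\cR u=\cL u-g$.

\begin{assumption}\label{as:data}
The map $t\mapsto\eta^t$ is continuous from $\bT$ to $\cC$. The functions $c_{ij}(t,x,y)$ are real and continuous, and entire in $(x,y)$ for each $t$. There is a finite set $P_0\subset\bT$, containing $0$ and $T$, such that $g$ is a continuous function of $(t,x,\gamma_t,\gamma|_{P_0})$ and $\phi$ is a continuous function of $(x,\gamma|_{P_0})$.
\end{assumption}

Our main examples are the two equations computed in \cite{PS}. They have $g=0$, $\phi=\phi(x,\gamma_T)$ and the truncated direction $\eta^t_s=K((s-t)\vee\delta)$, for a fixed $\delta\in(0,T)$. The fractional heat equation ($d=0$) and the rough Bergomi equation ($d=1$) correspond to
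\begin{align}
A_t&=\tfrac12(\partial_\gamma^{\eta^t})^2,\label{eq:heat}\\
A_t&=\tfrac12(\partial_\gamma^{\eta^t})^2+\rho\sqrt{\psi_t(\gamma_t)}\,\partial_x\partial_\gamma^{\eta^t}+\tfrac12\psi_t(\gamma_t)(\partial_x^2-\partial_x),\label{eq:bergomi}
\end{align}
where $\psi_t(y)=\xi\exp(\nu y-\nu^2t^{2H}/2)$, $\xi,\nu>0$ and $\abs\rho\le1$.

\subsection{The kernel method}
Let $G:\bR^2\to V$ be either the identity or the feature map of a Gaussian kernel with RKHS $V$. For a continuous path $\gamma$ of bounded variation, let $S(\gamma)$ be the signature of $s\mapsto G(s,\gamma_s-\gamma_0)$ over $\bT$. Given Gaussian kernels $k$ and $\ell$, let $\cH$ be the RKHS of
\[
\kappa\big((t,x,\gamma),(t',x',\gamma')\big)=k\big((t,x),(t',x')\big)\,\ell(\gamma_0,\gamma_0')\,\langle S(\gamma),S(\gamma')\rangle .
\]
All length scales are arbitrary and fixed. We denote by $\cG$ the RKHS of $k\otimes\ell$, in the variables $(t,x,y)$. Splitting off time gives $\cH=\cG_1\otimes\cH'$, where $\cG_1$ is a Gaussian RKHS on $\bR$. We write $u(t)=u(t,\cdot,\cdot)\in\cH'$.

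The next assumption says that $A_T$ leads out of $\cH'$, as one expects of a differential operator. It is checked for \eqref{eq:heat} and \eqref{eq:bergomi} in Section~\ref{sec:pricing}.

\begin{assumption}\label{as:unbounded}
There is a two-dimensional subspace of $\cH'$ whose non-zero elements $w$ all satisfy $A_Tw\notin\cH'$.
\end{assumption}

A \emph{design} consists of points $\omega^1,\dots,\omega^m\in\cX^\circ$ and $\bar\omega^1,\dots,\bar\omega^n\in\partial\cX$, with repetitions allowed. Put
\[
J(u)=\sum_{i\le m}\abs{\cR u(\omega^i)}^2+\sum_{j\le n}\abs{(u-\phi)(\bar\omega^j)}^2
\]
and fix $\lambda\ge0$. If $\lambda=0$, the \emph{output} $u_{m,n}$ is the element of least norm in $\{u\in\cH:J(u)=0\}$, a set which is non-empty by Lemma~\ref{lem:RKHS}. This is the optimal recovery problem of \cite{PS}. If $\lambda>0$, the output is the minimiser of $J(u)+\lambda\norm u_\cH^2$, which is the ridge variant discussed there.

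\begin{definition}
Let $(\omega^i)_{i\ge1}$ and $(\bar\omega^j)_{j\ge1}$ be sequences in $\cX^\circ$ and $\partial\cX$. A \emph{vanishing perturbation} of them is a family of designs $(\omega^i_{m,n})_{i\le m}$, $(\bar\omega^j_{m,n})_{j\le n}$ such that
\[
\max_{i\le m}\bm d(\omega^i_{m,n},\omega^i)+\max_{j\le n}\bm d(\bar\omega^j_{m,n},\bar\omega^j)\longrightarrow0 .
\]
Here and below, limits in $(m,n)$ are taken as $m\wedge n\to\infty$.
\end{definition}

\begin{remark}
The output is a combination of the functions $\cL\kappa(\omega^i,\cdot)$ and $\kappa(\bar\omega^j,\cdot)$, with $\cL$ acting on the first argument. The linear system displayed in \cite{PS} uses $\kappa(\omega^i,\cdot)$ in place of $\cL\kappa(\omega^i,\cdot)$, which in general gives a different function. Our results, like the consistency proof in \cite{PS}, concern the minimiser.
\end{remark}

\section{Signature kernels}\label{sec:sig}

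The three lemmas of this section are proved in Appendix~\ref{app:sig}.

\subsection{Complex paths}
Let $\cA$ be the Banach algebra of tensor series $(a_n)_{n\ge0}$ over the complexification of $V$, with norm $\sum_n\norm{a_n}$. The map $G$ is entire on $\bC^2$. Define entire $\cA$-valued functions $\Gamma$ and $M$ by
\[
\partial_z\Gamma(s,z)=\Gamma(s,z)\,\partial_zG(s,z),\quad\Gamma(s,0)=1,\qquad M=(\Gamma\,\partial_sG-\partial_s\Gamma)\,\Gamma^{-1}.
\]
Let $\cP$ be the space of functionals $\Psi=\langle l,S(\cdot)\rangle$, where $l$ is real and has finitely many non-zero levels. Throughout, $P$ is a closed set with $\{0,T\}\subset P\subsetneq\bT$, and $\cC_P$ is the space of paths in $\cC$ that vanish on $P$. Lipschitz paths are dense in $\cC_P$.

\begin{lemma}\label{lem:DS}
With $z=\gamma-\gamma_0$,
\begin{equation}\label{eq:DS}
S(\gamma)=U_T\,\Gamma(T,z_T),\qquad\text{where}\quad\dot U_s=U_s\,M(s,z_s),\quad U_0=1 .
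\end{equation}
This extends $S$ to an entire map $\cC_\bC\to\cA$, bounded on bounded sets. The space $\cP$ is an algebra containing the constants. For every $\gamma\in\cC_\bC$, some $\Psi\in\cP$ is non-constant on $\gamma+\cC_P$.
\end{lemma}

Hence the feature map of $\kappa$ is entire on $\bC^{1+d}\times\cC_\bC$ and bounded on bounded sets, and so is each element of $\cH$. An entire function of $(x,\gamma)$ that vanishes on some $Y_{R'}$, $R'>0$, vanishes identically. We may thus regard $\cH'$ as a subspace of $\cC(Y_{R'})$. Finite sums of products $e(t,x,\gamma_0)\Psi(\gamma)$ with $e\in\cG$ and $\Psi\in\cP$ are dense in $\cH$. We call them \emph{elementary}.

\begin{lemma}\label{lem:RKHS}
The space $\cH$ is dense in $\cC(\cX)$, and $\cH'$ is dense in $\cC(Y_R)$. The functionals $u\mapsto u(\omega)$ and $u\mapsto\cL u(\omega)$ on $\cH$ depend continuously on $\omega\in\cX$ in the dual norm. The $m+n$ functionals attached to a design without repetitions are linearly independent.
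\end{lemma}

In particular, weak convergence in $\cH$ implies uniform convergence on $\cX$.

\subsection{Mixtures of paths}
Let $\bm\gamma=(\gamma^0,\gamma^1,\gamma^2)$ be paths in $\cC_\bC$ that agree at $0$ and at $T$, and put $z^i=\gamma^i-\gamma^i_0$. For $\mu=(\mu_1,\mu_2)\in\bC^2$ and $\mu_0=1-\mu_1-\mu_2$, define $\widetilde S(\bm\gamma,\mu)$ by \eqref{eq:DS}, with $\sum_i\mu_iM(s,z^i_s)$ in place of $M(s,z_s)$. This map is entire in $(\bm\gamma,\mu)$. At the vertices of the open triangle $\Delta=\{\mu\in\bR^2:\mu_0,\mu_1,\mu_2>0\}$ it takes the values $S(\gamma^i)$.

\begin{lemma}\label{lem:mix}
\leavevmode
\begin{enumerate}
\item For each $\mu\in\Delta$ there are continuous partitions of unity $(\chi^N_0,\chi_1^N,\chi^N_2)$ on $\bT$, independent of $\bm\gamma$, such that $S(\sum_i\chi_i^N\gamma^i)\to\widetilde S(\bm\gamma,\mu)$ as $N\to\infty$.
\item If the $\gamma^i$ are real, Lipschitz and affinely independent, then the functions $\langle l,\widetilde S(\bm\gamma,\cdot)\rangle$, for real $l$ with finitely many levels, are exactly the real polynomials in $\mu$.
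\end{enumerate}
\end{lemma}

\section{Main theoretical results}\label{sec:main}

\subsection{The dichotomy}
Assumptions~\ref{as:data} and~\ref{as:unbounded} hold throughout this section. Let $\cC_\phi$ be the set of $f\in\cC(\cX)$ with $f=\phi$ on $\partial\cX$. The next two results are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{th:main}
Fix $\lambda\ge0$ and dense sequences in $\cX^\circ$ and $\partial\cX$.
\begin{enumerate}[(a)]
\item If \eqref{eq:PPDE} has a solution $u^\star\in\cH$, then it has only one, and $u_{m,n}\to u^\star$ in $\cH$ for every vanishing perturbation.
\item If \eqref{eq:PPDE} has no solution in $\cH$, then for every $f\in\cC_\phi$ there is a vanishing perturbation for which $\norm{u_{m,n}-f}_\infty\to0$. If $f$ is the uniform limit of functions $f_k\in\cH$ with $\norm{\cR f_k}_\infty\to0$, one can also arrange that $\norm{\cR u_{m,n}}_\infty\to0$.
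\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Let $\lambda=0$ and suppose that there is no solution in $\cH$. A generic pair of sequences in $(\cX^\circ)^\bN\times(\partial\cX)^\bN$ consists of dense sequences and has the following property: every $f\in\cC_\phi$ is the uniform limit of the unperturbed outputs $u_{m_k,n_k}$ for some $m_k,n_k\to\infty$. Consequently, the scheme converges along all dense sequences if and only if \eqref{eq:PPDE} has a solution in $\cH$.
\end{corollary}

\textbf{On the collocation points.} Theorem~\ref{th:main} applies almost surely to independent samples from laws of full support. A vanishing perturbation preserves the limits of the empirical measures, and the fill distance still tends to zero. In case (b), these two properties therefore say nothing about the limit of the solver before time $T$. The perturbation comes from Baire's theorem, and we have no rate for its size.

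\textbf{On the state space.} In \cite{PS} the equation is imposed on the smaller set
\[
\cX_0=\{(t,x,\gamma)\in\cX:\gamma\text{ is constant on }[0,t]\}.
\]
The terminal condition then sees only constant paths. For example, $\gamma_T-\gamma_0$ solves both of our examples on $\cX_0$ with zero payoff. We work on $\cX$ so that the failure cannot be attributed to this feature. The set $\cX_0$ is treated in Theorem~\ref{th:pricing}.

\subsection{Contact sets}
A \emph{linear family} on $\bC^p$ is an $\bR$-linear map $h\mapsto\varphi_h$ from $\cH$ to the entire functions on $\bC^p$ that are real on $\bR^p$, which is continuous for locally uniform convergence. The following two lemmas are proved in Appendix~\ref{app:entire}. Neither needs a growth condition.

\begin{lemma}\label{lem:line}
For a non-zero linear family on $\bC$, a generic $h$ has this property: if $v\in\cH$ and $\varphi_v=q\varphi_h$ with $q$ entire, then $q$ is constant.
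\end{lemma}

\begin{lemma}\label{lem:plane}
Let $b\in\bR$, and consider a linear family on $\bC^2$ that maps a dense subspace of $\cH$ onto $\bR[\mu_1,\mu_2]$. A generic $h$ has this property: if $\varphi_h-b$ takes both signs on $\Delta$, and $\varphi_v=b$ on $\Delta\cap\{\varphi_h=b\}$, then $\varphi_v-b$ is a constant multiple of $\varphi_h-b$.
\end{lemma}

We transfer these statements to path space. The values of the path on which the data depend are collected in a finite-dimensional parameter $a$.

\begin{definition}
A \emph{slice} is a map $h\mapsto F_h$ of the form
\[
F_h(a,\beta)=(D_ah)\big(t(a),x(a),\gamma^a+\beta\big),\qquad a\in\bC^p,\ \beta\in\cC_P .
\]
Here $t(\cdot)$ and $x(\cdot)$ are entire, and $\gamma^a$ is a Lipschitz path depending linearly on $a$. The operator $D_a$ is a polynomial in $\partial_t,\partial_x,\partial^\eta_\gamma$, for one fixed $\eta\in\cC$, with coefficients entire in $a$. All these objects are real for real $a$. We also require that for each $a\in\bC^p$ there are $e\in\cG$ and $c_a\neq0$ with
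\begin{equation}\label{eq:nondeg}
F_{e\Psi}(a,\beta)=c_a\,\Psi(\gamma^a+\beta)\qquad\text{for all }\Psi\in\cP,\ \beta\in\cC_P .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:contact}
Let $F$ be a slice, $\cO\subset\bR^p$ a non-empty open set and $b:\cO\to\bR$ continuous. Let $\cU$ be the set of Lipschitz $\beta\in\cC_P$ with $\norm\beta<\varrho$, and let $\zeta\in\cU$. A generic $h\in\cH$ has the following property. Suppose that for each $a\in\cO$ the equation $F_h(a,\tau\zeta)=b(a)$ has a root $\tau\in[0,1]$. If $v\in\cH$ satisfies $F_v=b$ at every point of $\cO\times\cU$ where $F_h=b$, then there is $c\in\bR$ such that
\[
F_v-b=c\,(F_h-b)\quad\text{on }\cO\times\cC_P .
\]
\end{proposition}

\begin{proof}
Fix a countable dense set $\cD\subset\cC_P$ of Lipschitz paths. We shall impose countably many generic conditions on $h$, none of which involves $v$. In Steps 1 and 2 we fix a rational $a\in\cO$ and write $\bar F_u=F_u(a,\cdot)-b(a)$.

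\textbf{1)} \emph{Extension to a ball of continuous paths.}
The set of $h$ for which $\tau\mapsto\bar F_h(\tau\zeta)$ has no multiple zero in $[0,1]$ is open. It is dense, because \eqref{eq:nondeg} with $\Psi=1$ lets us add any small constant to this analytic function. So we may assume that $\bar F_h$ has a zero $\beta^*\in\cU$ at which its derivative along $\zeta$ is non-zero.

The analytic implicit function theorem gives an open $\norm\cdot_0$-ball $\cV\subset\cC_P$ centred at $\beta^*$ and an analytic $\sigma:\cV\to\bR$ with
\[
\bar F_h(\beta+\sigma(\beta)\zeta)=0,\qquad\abs{\sigma(\beta)}\le C\abs{\bar F_h(\beta)} .
\]
Let $\beta\in\cV$ be Lipschitz and put $\beta(s)=\beta^*+s(\beta-\beta^*)$. The function $s\mapsto\bar F_v(\beta(s)+\sigma(\beta(s))\zeta)$ is analytic on $[0,1]$. It vanishes for small $s$, since the argument then lies in $\cU$. Hence $\bar F_v(\beta+\sigma(\beta)\zeta)=0$, and by density this holds for all $\beta\in\cV$. As $\bar F_v$ is Lipschitz on bounded sets,
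\begin{equation}\label{eq:dom}
\abs{\bar F_v}\le C'\abs{\bar F_h}\quad\text{on }\cV .
\end{equation}

\textbf{2)} \emph{Proportionality for fixed $a$.}
Let $\beta^0,\beta^1,\beta^2\in\cD$ be affinely independent. The quantity $F_u(a,\beta)$ depends on $\beta$ only through finitely many derivatives of $S(\gamma^a+\beta+\ep\eta)$ at $\ep=0$, and it is linear in them. Define $\varphi_u(\mu)$ by substituting $\widetilde S((\gamma^a+\beta^i+\ep\eta)_i,\mu)$ for this signature. This is a linear family on $\bC^2$, with values $F_u(a,\beta^i)$ at the vertices of $\Delta$. By Lemma~\ref{lem:mix}(1) and Vitali's theorem in $\ep$,
\begin{equation}\label{eq:limit}
\varphi_u(\mu)=\lim_{N\to\infty}F_u\Big(a,\sum_i\chi^N_i\beta^i\Big),\qquad\mu\in\Delta .
\end{equation}
Level $n$ of $\widetilde S$ has degree at most $n$ in $\mu$, so elementary functions are mapped to polynomials. All real polynomials occur, by \eqref{eq:nondeg}, \eqref{eq:limit} and Lemma~\ref{lem:mix}(2). We require $h$ to have the property in Lemma~\ref{lem:plane}, with the constant $b(a)$, for every such triple.

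Now choose $\beta^0,\beta^1\in\cD\cap\cV$ with $\bar F_h(\beta^0)<0<\bar F_h(\beta^1)$, and any $\beta^2\in\cD\cap\cV$ off the line through them. The paths $\sum_i\chi_i^N\beta^i$ stay in $\cV$. So \eqref{eq:dom} and \eqref{eq:limit} give $\abs{\varphi_v-b(a)}\le C'\abs{\varphi_h-b(a)}$ on $\Delta$, and Lemma~\ref{lem:plane} applies. Evaluating at the vertices, we get $\bar F_v(\beta^2)=q(a)\bar F_h(\beta^2)$ with $q(a)=\bar F_v(\beta^0)/\bar F_h(\beta^0)$. The admissible $\beta^2$ are dense in $\cV$, so by analyticity
\begin{equation}\label{eq:qa}
F_v(a,\cdot)-b(a)=q(a)\big(F_h(a,\cdot)-b(a)\big)\quad\text{on }\cC_P .
\end{equation}

\textbf{3)} \emph{The factor $q$ is entire.}
For $\beta\in\cD$, consider the linear family $E^\beta_u(a)=F_u(a,\beta)-F_u(a,0)$ on $\bC^p$. We claim that for generic $h$ the functions $E^\beta_h$ have no common zero.

Fix $a^0\in\bC^p$. By Lemma~\ref{lem:DS}, some $\Psi\in\cP$ takes infinitely many values on $\gamma^{a^0}+\cC_P$, so its powers are linearly independent there. By \eqref{eq:nondeg}, the map $u\mapsto(E^\beta_u(a^0))_{\beta\in\cD}$ has infinite rank. We can therefore select $2p+1$ real or imaginary parts of the $E^\beta_u(a)$, forming a vector $\Pi_u(a)\in\bR^{2p+1}$, and a subspace $L\subset\cH$ on which $u\mapsto\Pi_u(a)$ is bijective for all $a$ in a closed ball $B_0$ around $a^0$. Given $h$, the $u\in L$ for which $\Pi_{h+u}$ has a zero in $B_0$ form a smooth image of $B_0$. This is a null set in $L$, since $B_0$ has real dimension $2p$. So the open set of $h$ for which $\Pi_h$ has no zero in $B_0$ is dense. Countably many such balls cover $\bC^p$, and the claim follows.

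By \eqref{eq:qa}, $E^\beta_v=qE^\beta_h$ at the rational points of $\cO$. Thus $E^\beta_vE^{\beta'}_h=E^{\beta'}_vE^\beta_h$ on $\bC^p$ for all $\beta,\beta'\in\cD$. The quotients $E^\beta_v/E^\beta_h$ patch together to an entire function that extends $q$.

\textbf{4)} \emph{The factor $q$ is constant.}
Restrict each family $E^\beta$ to each complex line through two rational points of $\bR^p$, with a real parametrisation. Whenever the restriction is non-zero, require $h$ to have the property in Lemma~\ref{lem:line}. By Step 3, on each line some restriction is non-zero. Hence $q$ is constant on all these lines, and so on $\bC^p$. We conclude by \eqref{eq:qa} and the continuity of $b$.
\end{proof}

\subsection{Rigid elements}
The \emph{contact set} of $h\in\cH$ is
\[
Z(h)=\{\omega\in\cX^\circ:\cR h(\omega)=0\}\cup\{\omega\in\partial\cX:h(\omega)=\phi(\omega)\}.
\]
We call $h$ \emph{rigid} if no other $v\in\cH$ satisfies $Z(v)\supset Z(h)$. Proposition~\ref{prop:contact} leaves one free constant at each time. We remove these constants by an expansion at $t=T$.

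\begin{lemma}\label{lem:unique}
Let $0<R'\le R$ and let $w\in\cH\setminus\{0\}$ satisfy $w(T)=0$. There is $j\ge1$ such that $(t-T)^{1-j}\cL w(t)$ converges in $\cC(Y_{R'})$, as $t\uparrow T$, to a non-zero element of $\cH'$. In particular, \eqref{eq:PPDE} restricted to $\bT\times Y_{R'}$ has at most one solution in $\cH$.
\end{lemma}

\begin{proof}
The map $t\mapsto w(t)\in\cH'$ is analytic, so $w(t)=(t-T)^j\tilde w(t)$ with $j\ge1$, $\tilde w$ analytic and $\tilde w(T)\ne0$. The operators $A_t:\cH'\to\cC(Y_{R'})$ are uniformly bounded. Hence
\[
(t-T)^{1-j}\cL w(t)=j\tilde w(t)+(t-T)\big(\tilde w'(t)+A_t\tilde w(t)\big)\longrightarrow j\tilde w(T).\qedhere
\]
\end{proof}

Next we construct functions with large contact sets. For $N\ge2\pi/(RT)$, put $\vartheta(\gamma)=N\int_0^T\gamma_s\D s$. Let $O_N$ be the set of $h\in\cH$ such that, for some $N'>0$,
\begin{align*}
(h-\phi)\cos\vartheta&>0\quad\text{on }\partial\cX\cap\{\vartheta\in\pi\mathbb Z\},\\
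\cR h\,\cos(\vartheta+N't)&>0\quad\text{on }\cX\cap\{\vartheta+N't\in\pi\mathbb Z\}.
\end{align*}
This set is open, by compactness. If $h\in O_N$, the intermediate value theorem gives the following.
\begin{equation}\label{eq:segment}
\text{$Z(h)$ meets each segment in $\cX$ on which $(t,x)$ is fixed and $\vartheta$ varies by at least $2\pi$.}
\end{equation}
From any $\gamma\in B(R)$, we obtain such a segment by moving a fraction $2\pi/(NRT)$ of the way to one of the constant paths $\pm R$. Therefore
\begin{equation}\label{eq:net}
\text{each point of $\cX$ is within $4\pi/(NT)$ of a point of $Z(h)$ with the same $(t,x)$.}
\end{equation}

\begin{lemma}\label{lem:osc}
Given $N$ and $\ep>0$, there is $\ep'>0$ with the following property. If $h_0\in\cH$ and $\abs{h_0-\phi}\le\ep'$ on $\partial\cX$, then some $h\in O_N$ satisfies
\begin{equation}\label{eq:close}
\norm{h-h_0}_\infty<\ep,\qquad\norm{\cR h}_\infty<4\norm{\cR h_0}_\infty+\ep .
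\end{equation}
\end{lemma}

\begin{proof}
Choose $w_0\in\cH$ within $1/4$ of $\cos\vartheta$ on $\cX$, and set $\ep'=\ep/(8\norm{\cL w_0}_\infty+4)$. The function $h_1=h_0+2\ep'w_0$ satisfies the first inequality defining $O_N$ with a margin of $\ep'/2$. Also $\norm{\cR h_1}_\infty<\Lambda:=\norm{\cR h_0}_\infty+\ep/4$.

Choose $w_1,w_2\in\cH'$ within $1/8$ of $\cos\vartheta$ and $\sin\vartheta$ on $Y_R$. A Gaussian RKHS contains all polynomials multiplied by a fixed Gaussian, so $\cG_1$ is dense in $\cC^1(\bT)$. Take $e_1,e_2\in\cG_1$ within $1/N'$ of $\sin(N't)/N'$ and $\cos(N't)/N'$ in that norm, and put $w=e_1w_1+e_2w_2$. Both $w$ and $A_tw$ are $O(1/N')$. For large $N'$ we thus have
\[
\norm{\cL w-\cos(\vartheta+N't)}_\infty\le\tfrac13,\qquad2\Lambda\norm w_\infty<\ep'/2 .
\]
Then $h=h_1+2\Lambda w$ lies in $O_N$, and $\norm{h-h_0}_\infty<3\ep'$ and $\norm{\cR h}_\infty<4\Lambda$.
\end{proof}

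\begin{proposition}\label{prop:rigid}
If \eqref{eq:PPDE} has no solution in $\cH$, then for all large $N$ the rigid elements of $O_N$ are dense in $O_N$.
\end{proposition}

\begin{proof}
\textbf{1)} There is $R'<R$ such that the problem restricted to $\bT\times Y_{R'}$ has no solution in $\cH$. Otherwise the solutions for different $R'$ would coincide by Lemma~\ref{lem:unique}, and would solve \eqref{eq:PPDE} by continuity. Fix two non-negative, non-zero Lipschitz paths $\zeta^1,\zeta^2$ with disjoint supports in $\bT\setminus P_0$ and $\norm{\zeta^i}<\varrho:=R-R'$. Let $N$ be so large that $\vartheta(\zeta^i)\ge2\pi$.

For rational $t\in(0,T)$, take $P=P_0\cup\{t\}$ and $a=(x,y)\in\bC^d\times\bC^P$. Let $\gamma^a$ be the piecewise linear path with values $y$ on $P$, and let
\[
F_h(a,\beta)=\cL h(t,x,\gamma^a+\beta),\qquad b(a)=g(t,x,\gamma^a),\qquad\cO=\{a\text{ real}:x\in\operatorname{int}Q,\ \norm{\gamma^a}<R'\}.
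\]
This is a slice: for \eqref{eq:nondeg}, take $e(t',x',y')$ to be $t'-t$ times a Gaussian. Let $\zeta$ be one of the $\zeta^i$ that vanishes at $t$. Define a terminal slice in the same way, with $P=P_0$, $F_h=h(T,x,\gamma^a+\beta)$, $b=\phi$ and $e$ a Gaussian.

By \eqref{eq:segment}, each $h\in O_N$ has the roots required in Proposition~\ref{prop:contact}. Piecewise linear interpolation does not increase $\norm\cdot$, so the points $(x,\gamma^a+\beta)$ with $(a,\beta)\in\cO\times\cC_P$ include a dense subset of $Y_{R'}$. Hence, for generic $h\in O_N$, every $v$ with $Z(v)\supset Z(h)$ satisfies
\begin{equation}\label{eq:prop}
v(T)-\phi=c\,(h(T)-\phi),\qquad\cR v(t)\in\bR\,\cR h(t)\quad\text{for all rational }t\in(0,T),
\end{equation}
for some $c\in\bR$. Here and in the rest of the proof we work in $\cC(Y_{R'})$.

\textbf{2)} Let $L\subset\cC(Y_{R'})$ be a subspace of dimension at most one. The space $\cH'+L$ is $\sigma$-compact, so $\{h:\cR h(T)\in\cH'+L\}$ is an $F_\sigma$ affine subspace of $\cH$, possibly empty. If it were all of $\cH$, we would have $A_T\cH'\subset\cH'+L$, contrary to Assumption~\ref{as:unbounded}. It is therefore meagre. The closed affine subspace $\{h:\cR h(t)\in L\}$ is also proper, because $\cL h(t)$ can be any element of $\cH'$.

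In any non-empty open subset of $O_N$ we can thus choose first $h$ and then $h'$, both generic in the sense of Step 1, such that
\begin{enumerate}[(i)]
\item $\cR h(T)$ and $\cR h'(T)$ are linearly independent modulo $\cH'$;
\item $\cR h'(t)\notin\bR\,\cR h(t)$ for all rational $t\in(0,T)$.
\end{enumerate}
We show that one of $h,h'$ is rigid.

\textbf{3)} Suppose that $w\in\cH$, $w(T)=0$, and $\cL w(t)$ lies in the span of $\cR h(t)$ and $\cR h'(t)$ for all rational $t\in(0,T)$. We claim that $w=0$. As $t\uparrow T$ these two vectors converge to linearly independent limits. If $w\ne0$, the non-zero element of $\cH'$ given by Lemma~\ref{lem:unique} would therefore lie in the span of $\cR h(T)$ and $\cR h'(T)$. This contradicts (i).

\textbf{4)} Suppose that $h$ is not rigid, and let $v\ne h$ satisfy \eqref{eq:prop}. Step 3, applied to $v-h$, shows that $c\neq1$. Then $u=(v-ch)/(1-c)$ satisfies $u(T)=\phi$ and $\cR u(t)\in\bR\,\cR h(t)$ for rational $t$. If $h'$ is not rigid either, we obtain $u'$ in the same way. Step 3 gives $u=u'$. By (ii), $\cR u(t)=0$ for rational $t$, hence for all $t$. So $u$ solves the problem on $\bT\times Y_{R'}$, contrary to the choice of $R'$.
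\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}
The last lemma is a version of the compactness argument of \cite{CHOS,PS}.

\begin{lemma}\label{lem:weak}
Let $h\in\cH$ and consider designs contained in $Z(h)$. Suppose that $\omega^i_{m,n}\to\omega_*^i$ and $\bar\omega^j_{m,n}\to\bar\omega_*^j$ for each $i$ and $j$. Then $\norm{u_{m,n}}_\cH\le\norm h_\cH$. Every weak limit point $v$ of the outputs satisfies $\cR v=0$ at the cluster points of $(\omega_*^i)$, and $v=\phi$ at those of $(\bar\omega_*^j)$. If this forces $v=h$, then $u_{m,n}\to h$ in $\cH$.
\end{lemma}

\begin{proof}
Since $J(h)=0$, we have $\norm{u_{m,n}}_\cH\le\norm h_\cH$ and $J(u_{m,n})\le\lambda\norm h^2_\cH$. By Lemma~\ref{lem:RKHS} and Fatou's lemma,
\[
\sum_i\abs{\cR v(\omega_*^i)}^2+\sum_j\abs{(v-\phi)(\bar\omega_*^j)}^2<\infty .
\]
The terms tend to zero, which gives the second claim. Finally, weak convergence to $h$ with norms at most $\norm h_\cH$ is strong convergence.
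\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The sets $\cX^\circ$ and $\partial\cX$ have no isolated points, so each of their points is a cluster point of the given sequence. Part (a) follows from Lemmas~\ref{lem:unique} and~\ref{lem:weak} with $h=u^\star$.

For (b), take $f_k\in\cH$ converging uniformly to $f$, with $\norm{\cR f_k}_\infty\to0$ if this is possible. Given $l\in\bN$, choose $N\ge l$ large enough for Proposition~\ref{prop:rigid}. Apply Lemma~\ref{lem:osc} with $\ep=1/l$ and $h_0=f_k$, for a large enough $k\ge l$. The conditions \eqref{eq:close} are open, so some rigid $h_l\in O_N$ satisfies them. Thus $h_l\to f$ uniformly, and $\norm{\cR h_l}_\infty\to0$ under the additional hypothesis.

For $\omega\in\cX^\circ$, pick $\pi_l(\omega)$ in the relatively closed set $Z(h_l)\cap\cX^\circ$, at most twice as far from $\omega$ as that set is. Do the same on $\partial\cX$. By \eqref{eq:net}, the map $\pi_l$ moves points by at most $8\pi/(lT)$. If a subsequence of $(\omega^i)$ converges to a point of $Z(h_l)\cap\cX^\circ$, its image under $\pi_l$ has the same limit, and likewise on $\partial\cX$. By Lemma~\ref{lem:weak} and rigidity, the outputs for the designs $(\pi_l(\omega^i))_{i\le m}$, $(\pi_l(\bar\omega^j))_{j\le n}$ converge to $h_l$ in $\cH$.

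Choose $n_1<n_2<\cdots$ such that these outputs are within $1/l$ of $h_l$ in $\cH$ when $m\wedge n\ge n_l$. Using $\pi_l$ for $n_l\le m\wedge n<n_{l+1}$ gives the required perturbation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The space of pairs of sequences is Polish, and generic sequences are dense. Fix $f\in\cC_\phi$ and $k\in\bN$. Let $\mathcal W$ be the set of pairs for which, for some $m,n\ge k$, the initial design of size $(m,n)$ has no repetitions and $\norm{u_{m,n}-f}_\infty<1/k$. By Lemma~\ref{lem:RKHS}, the Gram matrix of such a design is invertible and the output depends continuously on the points. So $\mathcal W$ is open.

Take a basic open set that constrains the first $l\ge k$ terms of each sequence, and shrink it so that these terms must be distinct. It contains a pair of dense sequences, to which we apply Theorem~\ref{th:main}(b). For large $m$ and $n$, the perturbed design obeys the same constraints and its output is within $1/k$ of $f$. Deleting later repetitions does not change the output. Continuing the sequences arbitrarily gives an element of $\mathcal W$ in the basic open set. So $\mathcal W$ is dense. Intersect over $k$ and over a countable dense set of functions $f$.
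\end{proof}

\section{The pricing equations}\label{sec:pricing}

For a function $u$ on path space, let $u^\flat(t,x,y)$ be its value at the constant path $y$. Since $\Theta^0=0$, today's price is $u^\flat(0,x,0)$. If $u\in\cH$, then $u^\flat\in\cG$.

\begin{theorem}\label{th:pricing}
Consider \eqref{eq:heat} or \eqref{eq:bergomi}, with $g=0$ and a continuous payoff $\phi(x,\gamma_T)$ that is not identically zero on $Q\times[-R,R]$. Fix $\lambda\ge0$.
\begin{enumerate}
\item Assumptions~\ref{as:data} and~\ref{as:unbounded} hold. There is no solution in $\cH$, even on $\cX_0$. Hence Theorem~\ref{th:main}(b) and Corollary~\ref{cor:generic} apply.
\item Take dense sequences in $\cX_0\cap\cX^\circ$ and $\cX_0\cap\partial\cX$, and a continuous $f$ on $\bT\times Q\times[-R,R]$ with $f(T,\cdot)=\phi$. There is a vanishing perturbation within $\cX_0$ for which $u^\flat_{m,n}\to f$ uniformly.
\item For \eqref{eq:heat}, take dense sequences in $\cX^\circ$ and $\partial\cX$ and any $\mathsf p\in\bR$. There is a vanishing perturbation for which today's price tends to $\mathsf p$, while $\cL u_{m,n}\to0$ uniformly on $\cX$ and $u_{m,n}\to\phi$ uniformly on $\partial\cX$.
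\end{enumerate}
\end{theorem}

By part (3), evaluating the residual at new points of $\cX$ need not reveal a wrong price.

For $t\ge T-\delta$ the direction $\eta^t$ is the constant path $K(\delta)$. Let $\cL_0$ be the operator on $(0,\infty)\times\bR^{d+1}$ obtained from $\cL$ by replacing $\gamma_t$ with $y$ and $\partial_\gamma^{\eta^t}$ with $K(\delta)\partial_y$. Then $(\cL u)^\flat=\cL_0u^\flat$ for $t\in[T-\delta,T]$.

\begin{lemma}\label{lem:liouville}
If $e\in\cG$ and $\cL_0e$ vanishes on a non-empty open set, then $e=0$.
\end{lemma}

\begin{proof}
By analyticity, $\cL_0e=0$ for all $t>0$. Fix $(t,x,y)$ with $t>0$, and put $Y_s=y+K(\delta)(W_s-W_t)$ for $s\ge t$. If $d=1$, let $X_t=x$ and $\mathrm dX_s=\sqrt{\psi_s(Y_s)}\D B_s-\frac12\psi_s(Y_s)\D s$, where the Brownian motions $B$ and $W$ have correlation $\rho$. By It\^o's formula, $e(s,X_s,Y_s)$ is a local martingale. Elements of $\cG$ are bounded and vanish at infinity, so it is a bounded martingale that tends to zero. Hence $e=0$ for $t>0$, and so everywhere.
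\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pricing}]
\textbf{1)} Assumption~\ref{as:data} is clear. For Assumption~\ref{as:unbounded} we use functions $w(x,\gamma_0)$ and restrict $A_Tw$ to constant paths. It suffices that the result lies outside the Gaussian RKHS in $(x,y)$.

For \eqref{eq:heat}, let $\sigma$ be the length scale of $\ell$. The squared norm is a multiple of $\int\abs{\widehat w(\theta)}^2\E^{\sigma^2\theta^2/2}\D\theta$. If $\widehat w$ is a non-zero combination of $(1+\theta^2)^{-1/2}\E^{-\sigma^2\theta^2/4}$ and $(1+\theta^2)^{-1}\E^{-\sigma^2\theta^2/4}$, then $w$ has finite norm and $w''$ does not. For \eqref{eq:bergomi}, take $w=w_1(x)w_2(y)$, with $w_1$ the Gaussian kernel section at $0$ and $w_2=(c_1\sin y+c_2\sin2y)/y\neq0$. At $x=0$,
\[
A_Tw=\tfrac12\psi_T(y)\,w_1''(0)\,w_2(y)+\tfrac12K(\delta)^2w_2''(y).
\]
This is unbounded, whereas elements of a Gaussian RKHS are bounded.

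If $u\in\cH$ solved the problem on $\cX_0$, Lemma~\ref{lem:liouville} would give $u^\flat=0$, and hence $\phi=0$.

\textbf{2)} Let $T'=T-\delta/2$ and $P=[0,T']\cup\{T\}$. For $a=(\tau,x,y)$, put $t(a)=\E^\tau$ and let $\gamma^a$ be the constant path $y$. Let $D_a=\cL_0$, with $\partial_y$ read as the derivative along the constant path $1$. The coefficients are entire in $a$ because $t^{2H}=\E^{2H\tau}$. Elements of $\cP$ are unchanged when a constant is added to the path, so $F_{e\Psi}=(\cL_0e)\Psi$. To obtain \eqref{eq:nondeg}, take for $e$ the real or the imaginary part of $t'-\E^\tau$ times a Gaussian. We apply Proposition~\ref{prop:contact} to this slice with
\[
b=0,\qquad\varrho=R/2,\qquad\cO=\{T-\delta<\E^\tau<T',\ x\in\operatorname{int}Q,\ \abs y<R/2\},
\]
and a non-negative $\zeta\in\cU\setminus\{0\}$. The points described by $\cO\times\cU$ lie in $\cX_0\cap\cX^\circ$, and $F_h=\cL h$ there.

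Let $N$ be large and let $h\in O_N$ be generic. Suppose that $Z(v)\supset Z(h)\cap\cX_0$. By \eqref{eq:segment} and Proposition~\ref{prop:contact}, $\cL_0(v-ch)^\flat$ vanishes on an open set for some $c$. Lemma~\ref{lem:liouville} gives $v^\flat=ch^\flat$. Moving towards a constant path preserves $\cX_0$, so \eqref{eq:net} holds within $\cX_0$. For large $N$, the set $Z(h)\cap\cX_0$ thus contains a terminal point where $\phi\neq0$. Its path is constant, so $c=1$ and $v^\flat=h^\flat$.

Now repeat the proof of Theorem~\ref{th:main}(b) for the target $f(t,x,\gamma_T)$, with these $h$ in place of rigid elements and with $\pi_l$ taking values in $\cX_0$. For fixed $l$, all weak limit points of the outputs agree with $h_l$ on constant paths. Hence $u^\flat_{m,n}\to h_l^\flat$ uniformly on $\bT\times Q\times[-R,R]$, and the diagonal choice of $l$ concludes.

\textbf{3)} Extend $\phi$ from $[-R,R]$ to a continuous compactly supported $\tilde\phi$, and set
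\[
f(t,\gamma)=\bE\,\tilde\phi\Big(\gamma_T+\int_t^T\eta^r_T\D W_r\Big).
\]
The Gaussian variable at $t=0$ has full support, so the extension can be chosen with $f(0,0)=\mathsf p$. Mollifying $\tilde\phi$ shows that $f$ is a uniform limit of solutions $v(t,\gamma_T)$ of $\cL v=0$, with $v\in\cC^{1,2}$.

The space $\cH$ contains $e(t,\gamma_0)w(\gamma_T-\gamma_0)$ for $e\in\cG$. Here $w$ is any polynomial if $G$ is the identity, and any polynomial times a fixed Gaussian otherwise (use levels zero and one). Sums of such products approximate $v(t,y+z)$ on compact sets, together with one derivative in $t$ and two in $(y,z)$. So $f$ satisfies the additional hypothesis of Theorem~\ref{th:main}(b).
\end{proof}

\section{Outlook}\label{sec:outlook}

A convergence proof for these pricing equations has to use a property of the design that vanishing perturbations destroy, such as independence or an adaptive choice of points. Our results do not decide whether optimal recovery converges for an unperturbed independent sample, and they do not contradict the accuracy reported in \cite{PS} for a few hundred points. It would be useful to know how small the perturbation can be for given $m$ and $n$. We have also left open the case of data that depend on the whole path, such as a continuously averaged VIX payoff.

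\appendix

\section{Proofs of the auxiliary lemmas}

\subsection{Signatures}\label{app:sig}

\begin{proof}[Proof of Lemma~\ref{lem:DS}]
The running signature solves $\mathrm dS_s=S_s(\partial_sG\D s+\partial_zG\D z_s)$. Apply the chain rule to $U_s=S_s\Gamma(s,z_s)^{-1}$. The $\mathrm dz$ terms cancel and we obtain \eqref{eq:DS}. The Picard series for $U$ converges uniformly on bounded subsets of $\cC_\bC$, which gives the extension. The shuffle identity \cite{LCL} shows that $\cP$ is an algebra.

For a polynomial $\pi$, put $I_\pi(\gamma)=\int_0^T\pi(s)z_s\D s$. If $G$ is the identity, then $I_\pi\in\cP$. In the Gaussian case, the functionals $\int_0^Tw_1(s,z_s)\D w_2(s,z_s)$ with $w_1,w_2\in V$ lie in $\cP$ and have level at most two. Letting $w_1\to\pi(s)z$ and $w_2\to s$ locally in $\cC^1$ shows that $I_\pi$ is their pointwise limit on paths of bounded variation. In both cases $\cP$ separates such paths when they have the same starting point.

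Suppose that $S$ is constant on $\gamma+\cC_P$. Its derivative along $\beta\in\cC_P$ is
\[
\Big(\int_0^T\beta_s\,U_s\,\partial_zM(s,z_s)\,U_s^{-1}\D s\Big)S ,
\]
so $\partial_zM(s,z_s)=0$ for $s\notin P$ and for every path in $\gamma+\cC_P$. We may add any real number to $z_s$, so $\partial_zM\equiv0$ by analyticity. Then $S$ depends only on $z_T$, which contradicts the separation property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RKHS}]
The algebra generated by $\cP$ and the polynomials in $(t,x,\gamma_0)$ separates the points of $\cX$. After multiplication by a fixed Gaussian it is contained in $\cH$. Density follows from the Stone--Weierstrass theorem, and likewise for $\cH'$. The functionals are continuous in $\omega$ because the feature map is entire and $\eta^t$ and $c_{ij}$ are continuous.

Suppose that $\sum_ia_i\cL u(\omega^i)+\sum_jb_ju(\bar\omega^j)=0$ for all $u\in\cH$. Take $u=e(t)w(x,\gamma)$, where $e\in\cG_1$ vanishes at all times of the design, and $e'$ vanishes at all of them except one time $t^*<T$. Then $\sum_{i:t^i=t^*}a_iw(x^i,\gamma^i)=0$ for all $w\in\cH'$. By density all $a_i$ vanish, and then so do the $b_j$.
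\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
\textbf{1)} Divide $\bT$ into $N$ equal intervals. Choose the partition of unity so that $\chi^N_i=1$ on a proportion at least $(1-1/N)\mu_i$ of each interval. The functions $M(s,\sum_i\chi^N_i(s)z^i_s)$ are uniformly bounded. By uniform continuity, their primitives converge uniformly to the primitive of $\sum_i\mu_iM(s,z^i_s)$. An integration by parts and Gr\"onwall's lemma give the convergence of the corresponding solutions $U$.

\textbf{2)} Level zero of $M$ vanishes, so level $n$ of $\widetilde S$ is a polynomial in $\mu$ of degree at most $n$. By the first part, the polynomials $\langle l,\widetilde S\rangle$ inherit from $\cP$ the property of forming an algebra with constants. It remains to find $\mu_1$ and $\mu_2$ in this algebra. By affine independence, it suffices to find $\sum_i\mu_iI_\pi(\gamma^i)$ for every polynomial $\pi$.

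If $G$ is the identity, this function is the limit of $I_\pi(\sum_i\chi^N_i\gamma^i)$, and $I_\pi\in\cP$. In the Gaussian case, note that level one of $M(s,z)$ is $\partial_sG(s,0)$, which does not depend on $z$. So the levels of $\widetilde S$ up to two are affine in $\mu$. The algebra therefore contains $\sum_i\mu_i\Psi(\gamma^i)$ for every $\Psi\in\cP$ of level at most two. These functions form a finite-dimensional space, so we may let $\Psi\to I_\pi$.
\end{proof}

\subsection{Entire functions}\label{app:entire}
For an entire function $\varphi$ on $\bC$ and $r>0$, let
\[
\mm_r(\varphi)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\abs{\varphi(r\E^{\mathrm i\theta})}\D\theta\Big).
\]
This quantity is multiplicative. By Jensen's formula, $\mm_r(\varphi)\ge\abs{a_j}r^j$ if $a_jz^j$ is the lowest non-zero Taylor term of $\varphi$. By the same formula and Hurwitz's theorem, $\mm_r$ is continuous for locally uniform convergence. For a non-zero linear family on $\bC$, put $\mm_r^*=\sup_{\norm h_\cH\le1}\mm_r(\varphi_h)\in(0,\infty)$.

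\begin{lemma}\label{lem:mahler}
For each $r$, every open ball of radius $\ep$ in $\cH$ contains a non-empty open set on which $\mm_r(\varphi_h)>\ep\,\mm_r^*/3$.
\end{lemma}

\begin{proof}
For $A,B\in\bC$ we have $\frac12\int_{-1}^1\log\abs{A+\tau B}\D\tau\ge\log\abs B-1$, since the integral is smallest at $A=0$. Let $h_0$ be the centre of the ball, and choose $w$ with $\norm w_\cH\le1$ and $\mm_r(\varphi_w)>\E\,\mm_r^*/3$. By Fubini's theorem, some $\tau\in(-1,1)$ satisfies $\mm_r(\varphi_{h_0+\tau\ep w})\ge\ep\,\mm_r(\varphi_w)/\E$. Continuity of $\mm_r$ concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
By Lemma~\ref{lem:mahler}, the set $\bigcup_{r\ge N}\{h:\mm_r(\varphi_h)>r^{-1/2}\mm_r^*\}$ is open and dense for each $N\in\bN$. Let $h$ belong to all these sets and let $\varphi_v=q\varphi_h$. Then $q(0)$ is real and $(q-q(0))\varphi_h=\varphi_{v-q(0)h}$. For arbitrarily large $r$ we thus have
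\[
\mm_r(q-q(0))\le r^{1/2}\norm{v-q(0)h}_\cH .
\]
If $q$ were not constant, the left side would grow at least linearly in $r$.
\end{proof}

We use three classical facts on plane curves, for which see \cite{Ch,Gr}. For $n\ge1$, the polynomials irreducible over $\bC$ are dense among real polynomials of degree at most $n$ in two variables. The complex zero set of such a polynomial has finitely many singular points, and its smooth part is connected. An entire function that vanishes on this zero set is the product of the polynomial and an entire function.

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Constants belong to the family, so a translation in $\cH$ reduces us to $b=0$. Let $O$ be the open set of $h$ for which $\varphi_h$ takes both signs on $\Delta$. For $h\in O$, let $\Sigma(h)$ be the set of points of $\Delta$ in every neighbourhood of which $\varphi_h$ takes both signs. By analyticity, each segment joining points of $\Delta$ with opposite signs meets $\Sigma(h)$. This has two consequences: $\Sigma(h)$ is uncountable, and if $h_k\to h$, each point of $\Sigma(h)$ is a limit of points of $\Sigma(h_k)$.

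Fix $\mu^0\in\mathbb Q^2$, $i\in\{1,2\}$ and $N\in\bN$. Let $\mathcal E$ be the set of $h\in O$ for which some $v\in\cH$ satisfies
\begin{equation}\label{eq:bad}
\norm v_\cH\le N,\qquad\varphi_v=0\text{ on }\Sigma(h),\qquad\varphi_v(\mu^0)=0,\qquad\partial_i\varphi_v(\mu^0)=1 .
\end{equation}
By Montel's theorem, weak convergence of $v$ implies locally uniform convergence of $\varphi_v$. Weak compactness of balls then shows that $\mathcal E$ is closed in $O$.

Suppose that $\mathcal E$ contains a ball of radius $\ep$. Compute $\mm_r$ and $\mm_r^*$ on the complex line through $\mu^0$ in the $i$-th coordinate direction, with origin at $\mu^0$. For each $r$, the open set given by Lemma~\ref{lem:mahler} meets the dense subspace. After a small perturbation in a finite-dimensional subspace, we find $h$ in that open set for which $\varphi_h$ is an irreducible polynomial and $\varphi_h(\mu^0)\ne0$.

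Take $v$ as in \eqref{eq:bad}. Then $\varphi_v$ has uncountably many zeros on the smooth part of $\{\varphi_h=0\}$, so it vanishes on the whole curve. Hence $\varphi_v=q\varphi_h$ with $q$ entire, $q(\mu^0)=0$ and $\partial_iq(\mu^0)=1/\varphi_h(\mu^0)$. It follows that
\[
N\,\mm_r^*\ge\mm_r(\varphi_v)=\mm_r(q)\,\mm_r(\varphi_h)\ge\frac{r}{\abs{\varphi_h(\mu^0)}}\cdot\frac{\ep\,\mm_r^*}3 .
\]
Since $\abs{\varphi_h(\mu^0)}$ is bounded on the ball, this fails for large $r$. So $\mathcal E$ is nowhere dense.

Finally, let $h\in O$ lie outside all the countably many sets $\mathcal E$, and let $v$ be as in the statement. If $\varphi_h\partial_i\varphi_v-\varphi_v\partial_i\varphi_h$ were non-zero at a rational point $\mu^0$, a multiple of $\varphi_h(\mu^0)v-\varphi_v(\mu^0)h$ would satisfy \eqref{eq:bad} for some $N$. So this expression vanishes identically for $i=1,2$, and $\varphi_v/\varphi_h$ is constant.
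\end{proof}

\end{document}
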